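# Prime Representations and the Length of Repelling Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

A repelling path depends on the inequalities that describe a polytope. We ask whether forbidding redundant inequalities limits how long the path can be. Fix $n\ge2$ and a sufficiently small $\delta>0$, and consider $n$-dimensional polytopes of diameter at most one described by at most $m$ inequalities, any non-empty set of which may repel. We prove that the part of the path farther than $\delta$ from the boundary has worst-case length $\Theta(\ln^{n-1}m)$. For prime (irredundant) representations the worst case is $\Theta(\ln^{n-2}m)$, so in this sense redundancy is worth exactly one dimension. For polygons with a single repelling inequality, where the path is a central path, we also determine the worst-case length of the complete path. It is $\Theta(\sqrt m)$ in general and $\Theta(\ln m)$ for prime representations.

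**Keywords:** analytic center, repelling path, central path, prime representation, redundant inequalities, arc length

## 1 Introduction

Interior point methods made the analytic center and the central path basic objects of linear programming [16, 17]. Both are determined by a system of inequalities, and both can move when a redundant inequality is added. Caron, Greenberg, and Holder [4] studied this dependence through two constructions. A *repelling path* is traced by the analytic center as the weight on a chosen set of inequalities increases, and it is a central path when that set has one member. The *prime analytic center* is the center obtained when no inequality is redundant.

These constructions suggest a question: *can redundant inequalities make a repelling path longer than facets alone can?* There are reasons to expect that they cannot. Repeated copies of a facet can be tilted into distinct facets, so a prime representation of a nearby polytope can imitate any multiplicities. Also, although the central path was first led through the Klee–Minty cube by distant redundant inequalities [10], Nematollahi and Terlaky [14] obtained the same effect with inequalities that touch the cube.

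Earlier quantitative work on the shape of the central path mostly concerns total curvature. Dedieu, Malajovich, and Shub [7] bounded it on average. Deza, Terlaky, and Zinchenko [11] showed that it can be of order $m$ for a polygon with $m$ sides, and Allamigeon, Benchimol, Gaubert, and Joswig [1] showed that it can be exponential when the dimension grows. We know two general sources of bounds on length. The degree bound of De Loera, Sturmfels, and Vinzant [8] and Crofton's formula give $O(m^{n-1})$ for a central path in an $n$-dimensional polytope of diameter one. Self-concordance [15] gives length at most $\sqrt m$ per unit change in the logarithm of the path parameter. Both estimates are polynomial in $m$, and neither distinguishes prime representations from the others.

We show that the distinction is real and measure it. The table gives the worst-case length as $m\to\infty$, taken over polytopes of diameter at most one and representations with at most $m$ inequalities. In the first row, $n\ge2$ and $0<\delta\le1/(6\sqrt n)$ are fixed.

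| Portion of the path | All representations | Prime representations |
|---|---|---|
| Farther than $\delta$ from the boundary; dimension $n$; any repelling set | $\Theta(\ln^{n-1}m)$ | $\Theta(\ln^{n-2}m)$ |
| Complete path; dimension 2; one repelling inequality | $\Theta(\sqrt m)$ | $\Theta(\ln m)$ |

Every lower bound is attained with one repelling inequality, so these are also the exact orders for central paths. To our knowledge they are new even in that case. The boundary must be excluded in the first row, because prime representations in dimension three have complete paths of length $\Omega(\sqrt m)$. We do not determine the order for complete paths beyond the second row.

Several tools are borrowed. Controlling a real zero set by the growth of a holomorphic extension is familiar from Donnelly and Fefferman [12]. Bézout estimates of this kind fail for individual holomorphic systems [6] but hold on average, as shown by Carlson [3] and Gruman [13], and we use a local version of that principle. Our constructions adapt the hierarchy of multiplicities in [10] and the separation of scales in [11]. The main new step is Lemma 4.1. For any representation, one of the $n$ equations of a repelling path has growth bounded independently of $m$. The lemma shows that a prime representation supplies a second such equation.

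Section 2 fixes the notation. Sections 3 and 4 prove the upper bounds in the first row of the table, and §5 gives the matching constructions. Polygons are treated in §6, and §7 lists some remaining questions.

## 2 Terms and Concepts

Let $\mathcal P$ be a polytope of dimension $n\geq1$. We identify its affine hull with Euclidean $\mathbb R^n$ and discard implied equalities. A *representation* is then a list of $m\geq2$ inequalities
$$s_i(x)=b_i-B_ix\ge0$$
that define $\mathcal P$, with every slack $s_i$ positive in the interior. Repetitions are allowed and are counted in $m$. Constant slacks are also allowed.

A representation is *prime* if no inequality can be removed without changing the solution set. For a lower dimensional polytope, this corresponds to a semi-prime representation in [4]. An inequality is *supporting* if its slack vanishes somewhere on $\mathcal P$, and a representation is supporting if all its inequalities are. Every prime representation is supporting.

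For a non-empty set $I$ of *repelling inequalities*, put
$$f=-\sum_{i=1}^m\ln s_i,\qquad g=-\sum_{i\in I}\ln s_i,\qquad F_\mu=f+\mu g .$$
The *repelling path* consists of the minimizers $x(\mu)$ of $F_\mu$ for $\mu\ge0$. It is smooth by the implicit function theorem, and along it
$$\nabla f+\mu\nabla g=0,\qquad \nabla^2F_\mu\,x'(\mu)=-\nabla g. \tag{1}$$

The *depth* of a point of $\mathcal P$ is its distance from the boundary, and the *$\delta$-core* is the set of points of depth greater than $\delta$. Let $L_\delta$ be the length of the part of the path in the $\delta$-core, so that $L_0$ is the length of the complete path.

**Definition.** $\Lambda_{n,\delta}(m)$ is the supremum of $L_\delta$ over all $n$-dimensional polytopes of diameter at most one, all representations with at most $m$ inequalities, and all repelling sets. The same supremum over prime representations is $\Lambda^{\rm pr}_{n,\delta}(m)$.

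For example, $\Lambda_{1,\delta}(m)\le1$. Indeed, if $x'(\mu)=0$ for some $\mu$, then (1) shows that $\nabla f=\nabla g=0$ at $x(\mu)$, and the path is a point. Otherwise a one-dimensional path is monotone.

Except in the constructions of §5 and §6, we assume that $\mathcal P$ has diameter at most one. Given an interior point $o$ of depth at least $\delta$, the *data at $o$* are
$$a_i=B_i^T/s_i(o),\qquad u_i(x)=a_i^T(x-o).$$
Then $|a_i|\le1/\delta$ and $s_i(x)=s_i(o)(1-u_i(x))$, so
$$\nabla g=\sum_{i\in I}\frac{a_i}{1-u_i},\qquad \nabla^2g=\sum_{i\in I}\frac{a_ia_i^T}{(1-u_i)^2}. \tag{2}$$
These formulas are holomorphic for complex $x$ with $|x-o|<\delta$. We measure the local size of $g$ by
$$\kappa_g(x)=|\nabla g(x)|+\operatorname{tr}\nabla^2g(x),$$
and define $\kappa_f$ in the same way.

**Lemma 2.1** *We have $\nabla^2f\succeq\mathrm{Id}$ throughout the interior of $\mathcal P$. If $o$ has depth at least $\delta$ and $x\in\mathbb C^n$ satisfies $|x-o|\le\delta/2$, then $|\nabla g(x)|\le\kappa_g(o)$. If $x$ is also real, then $\kappa_g(o)/5\le\kappa_g(x)\le5\kappa_g(o)$. The same estimates hold for $f$, and $1\le\kappa_f(o)\le2m/\delta^2$.*

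**Proof:** A ray from an interior point $x$ in a unit direction $v$ meets the boundary within distance one. Hence $B_iv/s_i(x)\ge1$ for some $i$, which proves the first assertion.

Let $T=\operatorname{tr}\nabla^2g(o)=\sum_I|a_i|^2$. When $|x-o|\le\delta/2$ we have $|u_i|\le1/2$, and (2) gives
$$|\nabla g(x)-\nabla g(o)|\le2\sum_I|a_i||u_i|\le T.$$
For real $x$ it also gives $\frac49T\le\operatorname{tr}\nabla^2g(x)\le4T$. The estimates for $g$ follow, and $f$ is the case $I=\{1,\dots,m\}$. The last assertion follows from the first and from $|a_i|\le1/\delta$. ■

In §3 and §4 we fix $n\ge2$ and $0<\delta\le1$. The letter $C$ and the notation $O(\cdot)$ refer there to constants that depend only on $n$ and $\delta$.

## 3 Length of Repelling Paths in the Core

We estimate a repelling path by replacing it with a nearby curve. Uniform closeness does not usually control length. It does here because each coordinate of the path has only polynomially many monotone pieces.

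**Lemma 3.1** *There is $p=p(n)$ with the following property. Let $\mathcal B$ be an open ball in the interior of $\mathcal P$, let $J\subseteq(0,\infty)$ be an open interval, and put $E=\{\mu\in J:x(\mu)\in\mathcal B\}$. If $\tilde x:E\to\mathbb R^n$ is smooth and $|\tilde x-x|\le m^{-p}$ on $E$, then*
$$\int_E|x'|\,d\mu\le n\Big(2+\int_E|\tilde x'|\,d\mu\Big).$$

**Proof:** Fix a coordinate $j$. The set $E_j=\{\mu\in E:x_j'(\mu)\ne0\}$ is the projection of the set of $(\mu,x,v)\in J\times\mathcal B\times\mathbb R^n$ satisfying
$$\nabla F_\mu(x)=0,\qquad\nabla^2F_\mu(x)v=-\nabla g(x),\qquad v_j^2>0.$$
After denominators are cleared, this subset of $\mathbb R^{2n+1}$ is defined by at most $2n+4$ polynomial equations and strict inequalities of degree at most $2m+2$. The Oleinik–Petrovskii–Thom–Milnor bound [2, Chapter 7] says that a set defined in $\mathbb R^k$ by a fixed number of such conditions of degree at most $d$ has $O(d^k)$ connected components. Thus $E_j$ has at most $m^p$ components for a suitable $p(n)$.

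On each component $x_j$ is monotone, so its variation exceeds that of $\tilde x_j$ by at most $2m^{-p}$. Sum over the components and over $j$. ■

The next lemma is the average Bézout estimate. We write $\mathbb B_r$ for an open complex ball of radius $r$, with the center understood.

**Lemma 3.2** *Let $\phi_1,\dots,\phi_k$ be holomorphic on $\mathbb B_{4r}\subset\mathbb C^k$, with $|\phi_j|\le1$ and $\sup_{\mathbb B_r}|\phi_1|>\theta>0$. Let $N(c)$ be the number of solutions of $\phi=c$ in $\mathbb B_r$ at which the Jacobian is nonsingular. Let $c_1=0$, and for $j\ge2$ let the $c_j$ be independent and uniform on $[-\epsilon_j,\epsilon_j]$, where $0<\epsilon_j\le1$. Then*
$$\mathbb E\,N(c)\le C_k\ln(2/\theta)\prod_{j=2}^k\ln(2/\epsilon_j),$$
*where $C_k$ depends only on $k$.*

**Proof:** By scaling, take $r=1$. Normalize $dd^c$ so that $dd^c\ln|\zeta|$ is the unit mass at $0\in\mathbb C$. The Chern–Levine–Nirenberg inequality ([5], [9, Chapter III, §3]) gives, for smooth plurisubharmonic functions on $\mathbb B_4$,
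$$\int_{\mathbb B_1}dd^cv_1\wedge\dots\wedge dd^cv_k\le C_k\|v_1\|_{L^1(\mathbb B_2)}\prod_{j\ge2}\|v_j\|_{L^\infty(\mathbb B_2)}. \tag{3}$$

Let $\nu_j$ be the law of $c_j$ convolved with a smooth radial probability density supported in a disc of radius $\eta\le1$. Set
$$v_j=\int\ln|\phi_j-\zeta|\,d\nu_j(\zeta).$$
The integrand in (3) is the pullback by $\phi$ of $\nu=\nu_1\times\dots\times\nu_k$. By the area formula, the left side of (3) equals $\int N\,d\nu$.

Every $v_j$ is at most $\ln3$. For any $w\in\mathbb C$, the average of $\ln|w-\zeta|$ over $\zeta\in[-\epsilon,\epsilon]$ is at least its value $\ln\epsilon-1$ at $w=0$. Hence $v_j\ge\ln\epsilon_j-1$ for $j\ge2$.

By subharmonicity, $v_1\ge\ln|\phi_1|$. Choose a point of $\mathbb B_1$ where $|\phi_1|>\theta$. The ball of radius 3 about it contains $\mathbb B_2$ and lies in $\mathbb B_4$. The mean value inequality on that ball, applied to the nonpositive function $\ln|\phi_1|$, gives
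$$\big\|\ln|\phi_1|\big\|_{L^1(\mathbb B_2)}\le\operatorname{vol}(\mathbb B_3)\ln(1/\theta).$$
So (3) proves the asserted bound for $\int N\,d\nu$, uniformly in $\eta$. Nonsingular solutions persist under small changes of $c$, so $N$ is lower semicontinuous. The bound therefore survives the weak limit $\eta\to0$. ■

Cover the $\delta$-core by $O(1)$ open balls of radius $r=\delta/20$ centered in the core. Let $\mathcal B$ be one of them, let $o$ be its center, and abbreviate $\kappa_f=\kappa_f(o)$ and $\kappa_g=\kappa_g(o)$. We may assume $\kappa_g>0$, since otherwise $g$ and the path are constant. We first show that, for large $\mu$, the path in $\mathcal B$ loses a dimension.

**Lemma 3.3** *There is $q=q(n,\delta)\geq1$ such that the part of the path in $\mathcal B$ with $\mu\kappa_g>m^q$ has length at most $n(2+\Lambda_{n-1,\delta/2}(m))$.*

**Proof:** The constants in this proof do not depend on $q$. It suffices to treat $m^q/\kappa_g<\mu<\mu^*$, where $\mu^*$ is arbitrary subject to $x^*=x(\mu^*)\in\mathcal B$. Use the data at $x^*$, and let $x=x(\mu)\in\mathcal B$. Then $|a_i|\le2/\delta$ and $|u_i|\le1/5$.

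By (1), both $\nabla g(x)$ and $\nabla g(x^*)$ are $O(m/\mu)$. Subtracting them gives
$$\sum_I\frac{a_iu_i}{1-u_i}=O(m/\mu).$$
Taking the inner product with $x-x^*$ shows that $\sum_Iu_i^2=O(m/\mu)$. Since $u=u/(1-u)-u^2/(1-u)$, we obtain
$$\nabla^2g(x^*)(x-x^*)=\sum_Ia_iu_i=O(m/\mu). \tag{4}$$

Let $\lambda$ be the largest eigenvalue of $\nabla^2g(x^*)$, with unit eigenvector $e$. Lemma 2.1 gives
$$\kappa_g\le5\kappa_g(x^*)\le Cm^{1-q}\kappa_g+5n\lambda.$$
For large $q$ this implies $\lambda\ge\kappa_g/(10n)$. Let $\hat x$ be the orthogonal projection of $x$ on the hyperplane $\Pi=x^*+e^\perp$. By (4),
$$|\hat x-x|\le Cm/(\mu\kappa_g).$$
The segment from $x$ to $\hat x$ lies within $3r$ of $o$, where $\|\nabla^2F_\mu\|\le5(\kappa_f+\mu\kappa_g)\le C\mu\kappa_g$. As $\nabla F_\mu(x)=0$,
$$F_\mu(\hat x)-F_\mu(x)\le Cm^2/(\mu\kappa_g)\le Cm^{2-q}.$$

Let $\tilde x(\mu)$ minimize $F_\mu$ on $\mathcal P\cap\Pi$. This is a repelling path of an $(n-1)$-dimensional polytope with $m$ inequalities. Since $\nabla^2F_\mu\succeq\mathrm{Id}$,
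$$\tfrac12|\tilde x-x|^2\le F_\mu(\tilde x)-F_\mu(x)\le Cm^{2-q}.$$
Choose $q$ so large that this forces $|\tilde x-x|\le\min\{m^{-p},\delta/4\}$ for all $m\ge2$. Then $\tilde x(\mu)$ lies in the $\delta/2$-core of $\mathcal P\cap\Pi$ for the parameters under consideration, and Lemma 3.1 applies. ■

We keep this value of $q$ from now on.

**Lemma 3.4** *The part of the path in $\mathcal B$ with $\mu\kappa_g<m^q$ has length $O(\ln^{n-1}m)$.*

**Proof:** Put $t=\mu\kappa_g/(\kappa_f+\mu\kappa_g)$ and
$$G(x,t)=(1-t)\frac{\nabla f(x)}{\kappa_f}+t\frac{\nabla g(x)}{\kappa_g}=\frac{\nabla F_\mu(x)}{\kappa_f+\mu\kappa_g}.$$
By covering $[0,1]$ with $O(1)$ intervals, we may also assume $|t-t_0|<r$ for a fixed $t_0\in[0,1]$. Let $E$ be the resulting set of parameters $\mu$.

Consider complex balls about $(o,t_0)$. Lemma 2.1 gives $|G|\le4$ on $\mathbb B_{8r}$. Because $\nabla f/\kappa_f=G-t\,\partial_tG$, Cauchy's estimates give
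$$1=\frac{|\nabla f(o)|+\operatorname{tr}\nabla^2f(o)}{\kappa_f}\le C\sup_{\mathbb B_{2r}}|G|.$$
After renumbering the coordinates, $\sup_{\mathbb B_{2r}}|G_1|\ge1/C$.

For $c\in\mathbb R^n$, let $x^c(\mu)$ minimize $F_\mu(x)-(\kappa_f+\mu\kappa_g)c^Tx$. It satisfies $G(x^c,t)=c$. On $E$, strong convexity gives
$$|x^c-x|\le(\kappa_f+\mu\kappa_g)|c|\le Cm^q|c|.$$
Choose $\epsilon=m^{-C}$ so that $|x^c-x|\le\min\{m^{-p},r/2\}$ on $E$ whenever all $|c_k|\le\epsilon$. Then $(x^c,t)\in\mathbb B_{2r}$.

Let $c_1=0$, and choose $c_2,\dots,c_n$ independently and uniformly from $[-\epsilon,\epsilon]$. For each coordinate $j$, a change of variables gives
$$\int_E|(x_j^c)'|\,d\mu=\int_{-1}^1\#\{\mu\in E:\ x_j^c(\mu)-o_j=\xi,\ (x_j^c)'(\mu)\ne0\}\,d\xi. \tag{5}$$
Since $\partial_xG$ is invertible at $(x^c,t)$, each parameter counted in (5) gives a distinct nonsingular solution of $(G,x_j-o_j)=(c,\xi)$. Apply Lemma 3.2 to $G_1/4,\dots,G_n/4$ and $x_j-o_j$. The first and last functions contribute constant factors, and each of the other $n-1$ contributes $O(\ln m)$.

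Summing over $j$ shows that the expected length of $x^c$ over $E$ is $O(\ln^{n-1}m)$. Some $c$ satisfies this bound, and Lemma 3.1 transfers it to $x$. ■

**Theorem 3.1** *For fixed $n\geq1$ and $\delta>0$, we have $\Lambda_{n,\delta}(m)=O(\ln^{n-1}m)$.*

**Proof:** The case $n=1$ was noted in §2. For $n\ge2$, Lemmas 3.3 and 3.4 give
$$\Lambda_{n,\delta}(m)\le C\big(\ln^{n-1}m+\Lambda_{n-1,\delta/2}(m)\big),$$
and the result follows by induction. ■

## 4 The Effect of a Prime Representation

The square $[-1,1]^2$ indicates why supporting inequalities are special. An inequality $hy+\epsilon z\le1$ with small $\epsilon$ pushes in the $z$ direction with a force of about $-\epsilon/(1-hy)$. Among redundant inequalities, $h$ can be any number in $(-1,1)$, and these functions of $y$ span a space of infinite dimension. A supporting inequality must have $h$ close to $1$ or $-1$, which leaves only two functions to first order. We now turn this observation into an estimate.

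Assume throughout this section that the representation is supporting. It is convenient to normalize differently from §3. Put $t=\mu|I|/(m+\mu|I|)$ and
$$w_i(t)=\frac{1-t}{m}+\frac{t\,\mathbf 1_{i\in I}}{|I|},$$
so that $\sum_iw_i(t)=1$. Fix a point of the path in the $\delta$-core, with parameter $t_0$, and move it to the origin. With the data at this point, define
$$G(x,t)=\sum_{i=1}^m\frac{w_i(t)a_i}{1-a_i^Tx}=\frac{\nabla F_\mu(x)}{m+\mu|I|}.$$
Then $G(0,t_0)=0$, and $|G|\le C$ on the complex domain
$$\Omega=\{(x,t):|x|<\delta/2,\ |t-t_0|<1\}.$$

The support function $\gamma(a)=\max_{x\in\mathcal P}a^Tx$ is 1-Lipschitz and satisfies $\delta|a|\le\gamma(a)\le|a|$. Our assumption says that
$$\gamma(a_i)=1\quad\text{for all }i. \tag{6}$$
In particular $|a_i|\ge1$, so $M_t=\sum_iw_i(t)a_ia_i^T$ has trace at least one for $t\in[0,1]$.

Choose an orthonormal basis as follows. Let $e_1$ be an eigenvector for the largest eigenvalue of $M_{t_0}$, which is at least $1/n$. Put $M=M_{1/2}$, and let $e_2$ maximize $v^TMv$ among unit vectors orthogonal to $e_1$. Call this maximum $\sigma$. It is positive because the $a_i$ span $\mathbb R^n$. Write $x=(y,z)$, where $y=x_1$ and $z=(x_2,\dots,x_n)$.

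We have $\partial_yG_1(0,t_0)\ge1/n$. By Cauchy's estimates and Rouché's theorem, there are constants $0<4\rho\le\rho'\le\delta/4$, depending only on $n$ and $\delta$, with the following property. For $(z,t)$ in the complex ball $\mathbb B_{4\rho}$ about $(0,t_0)$, the equation $G_1(y,z,t)=0$ has exactly one root $y=Y(z,t)$ with $|y|<\rho'$, and this root is simple. The function $Y$ is holomorphic and is real at real points. Define
$$\Psi_k(z,t)=G_k(Y(z,t),z,t),\qquad k=2,\dots,n.$$

The function $\Psi_2$ can be arbitrarily small. The next lemma shows that its relative growth is nevertheless bounded.

**Lemma 4.1** *For a supporting representation,*
$$0<\sup_{\mathbb B_{4\rho}}|\Psi_2|\le C\sup_{\mathbb B_\rho}|\Psi_2|.$$

**Proof:** Let $S=\sup_{\mathbb B_\rho}|\Psi_2|$. We first prove that
$$\sigma\le CS. \tag{7}$$
Write $\|v\|_M=(v^TMv)^{1/2}$, and let $v=e_2+\xi e_1$ with $\xi$ real. Since $M\succeq\frac12M_{t_0}$, we have $\|v\|_M^2\ge\xi^2/(2n)$. Therefore
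$$\sqrt\sigma=\|e_2\|_M\le\|v\|_M+|\xi|/\delta\le C\|v\|_M.$$
Choose $t_1\in[\rho/4,1-\rho/4]$ with $|t_1-t_0|\le\rho/4$. At the real point $(Y(0,t_1),0,t_1)$, the matrix $H=\partial_xG$ satisfies $H\succeq\frac49M_{t_1}\succeq\frac{2\rho}9M$. Implicit differentiation gives
$$\frac{\partial\Psi_2}{\partial x_2}(0,t_1)=H_{22}-\frac{H_{12}^2}{H_{11}}=\min_{\xi\in\mathbb R}\,(e_2+\xi e_1)^TH(e_2+\xi e_1)\ge\frac\sigma C.$$
Cauchy's estimate now proves (7).

Next we approximate $\Psi_2$ to within $O(\sigma)$. Let $a_i^\perp$ be the component of $a_i$ orthogonal to $e_1$. On $\Omega$ we have $|w_i(t)|\le Cw_i(1/2)$. The definition of $\sigma$ and the Cauchy–Schwarz inequality give
$$\sum_i|w_i(t)|\,|a_i^\perp|^2=O(\sigma),\qquad\sum_i|w_i(t)|\,|a_i^\perp|=O(\sqrt\sigma). \tag{8}$$

Put $h_+=1/\gamma(e_1)$ and $h_-=-1/\gamma(-e_1)$, so that $1\le|h_\pm|\le1/\delta$. Let $h_i=h_+$ if $a_{i1}\ge0$, and $h_i=h_-$ otherwise. Then $\gamma(a_{i1}e_1)=a_{i1}/h_i$. By (6) and the Lipschitz property, $|a_{i1}/h_i-1|\le|a_i^\perp|$. Hence
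$$|a_i-h_ie_1|\le C|a_i^\perp|. \tag{9}$$
Combining (8), (9), and $|a_{i2}|\le|a_i^\perp|$, we find that, uniformly on $\Omega$,
$$G_1=\sum_i\frac{w_i(t)h_i}{1-h_iy}+O(\sqrt\sigma),\qquad G_2=\sum_i\frac{w_i(t)a_{i2}}{1-h_iy}+O(\sigma).$$

Multiply by $D(y)=(1-h_+y)(1-h_-y)$, which satisfies $\frac14\le|D|\le\frac94$ on $\Omega$. Since the weights sum to one,
$$DG_1=\alpha_1(t)-h_+h_-y+O(\sqrt\sigma),\qquad DG_2=\alpha_2(t)+\beta(t)y+O(\sigma).$$
Here $\alpha_1,\alpha_2,\beta$ are affine functions of $t$, and $\beta=O(\sqrt\sigma)$ by (8). The first formula gives $Y=\alpha_1(t)/(h_+h_-)+O(\sqrt\sigma)$. Substitution in the second gives
$$D(Y)\,\Psi_2(z,t)=Q(t)+O(\sigma)\quad\text{on }\mathbb B_{4\rho}, \tag{10}$$
where $Q=\alpha_2+\beta\alpha_1/(h_+h_-)$ is a polynomial of degree at most two.

By (7) and (10), $|Q(t)|\le CS$ for $|t-t_0|<\rho$. Because the degree is at most two, it follows that $|Q(t)|\le CS$ for $|t-t_0|<4\rho$, with a larger constant. A second use of (7) and (10) completes the proof. ■

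**Theorem 4.1** *Fix $n\ge2$ and $\delta>0$. For a supporting representation with $m$ inequalities of an $n$-dimensional polytope of diameter at most one, every repelling path has $L_\delta=O(\ln^{n-2}m)$. In particular, $\Lambda^{\rm pr}_{n,\delta}(m)=O(\ln^{n-2}m)$.*

**Proof:** The data at any interior point satisfy $|a_i|\geq1$, so $\kappa_g\ge1$ everywhere. By Lemma 3.3 and Theorem 3.1, the parameters $\mu>m^q$ contribute $O(\ln^{n-2}m)$ to $L_\delta$.

Among the pairs $(x(\mu),t(\mu))$ with $0<\mu<m^q$ and $x(\mu)$ in the core, choose a maximal set whose mutual distances are at least $\rho/3$. It has $O(1)$ members. Take one of them as $(0,t_0)$ in the construction above. It suffices to bound the length over
$$E=\{\mu\in(0,m^q):|x(\mu)|<\rho/3,\ |t(\mu)-t_0|<\rho/3\}.$$

As in Lemma 3.4, let $x^c(\mu)$ be the interior solution of $G(x^c,t)=c$. On $E$ we have $|x^c-x|\le2m^{q+1}|c|$. Choose $\epsilon=m^{-C}$ so that this is at most $\min\{m^{-p},\rho/3\}$ whenever all $|c_k|\le\epsilon$. This time set $c_1=c_2=0$, and choose only $c_3,\dots,c_n$ independently and uniformly from $[-\epsilon,\epsilon]$.

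For $\mu\in E$, the point $x^c=(y,z)$ satisfies $(z,t)\in\mathbb B_\rho$ and $y=Y(z,t)$. Regard each $x_j$ as a holomorphic function of $(z,t)$, with $x_1=Y$. At a parameter counted in (5), with $o=0$, the map $(G,x_j)$ is nonsingular. Restricting it to $G_1=0$ gives a nonsingular solution of
$$(\Psi_2,\Psi_3,\dots,\Psi_n,x_j)=(0,c_3,\dots,c_n,\xi).$$

Divide $\Psi_2$ by its supremum on $\mathbb B_{4\rho}$, divide the other $\Psi_k$ by a constant, and apply Lemma 3.2. By Lemma 4.1, the first function contributes a constant factor. So does $x_j$, and each of the remaining $n-2$ functions contributes $O(\ln m)$. Thus some $x^c$ has length $O(\ln^{n-2}m)$ over $E$, and Lemma 3.1 finishes the proof. ■

**Corollary 4.1.1** *For a prime representation of a polygon of diameter at most one, $L_\delta$ is bounded in terms of $\delta>0$ alone, whatever the number of sides and the repelling set.*

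## 5 Long Repelling Paths

We begin with a family of redundant inequalities whose force on one coordinate reverses $k$ times as another coordinate crosses $[-1,1]$. Put $y_r=\cos(r\pi/k)$ for $r=0,\dots,k$.

**Lemma 5.1** *For each $R\ge2$ there is $K$ such that, for every $k\ge1$, there are affine functions $\ell_0,\dots,\ell_k:[-R,R]^2\to[1,4R]$ for which $\Gamma=-\sum_l\ln\ell_l$ satisfies*
$$(-1)^r\,\partial_z\Gamma(y_r,z)\le-e^{-Kk}\qquad(0\le r\le k,\ |z|\le R).$$

**Proof:** Let $T_k$ be the Chebyshev polynomial, and put $\beta_l=2R+l/k$. Expand in partial fractions:
$$\varphi(y)=\frac{T_k(y)}{\prod_{l=0}^k(\beta_l-y)}=\sum_{l=0}^k\frac{c_l}{\beta_l-y}.$$
Since $T_k(y_r)=(-1)^r$, we have $(-1)^r\varphi(y_r)\ge(2R+2)^{-k-1}$. Also,
$$|c_l|=\frac{T_k(\beta_l)\,k^k}{l!\,(k-l)!}\le(4R+2)^k(2e)^k.$$
Set $\ell_l(y,z)=\beta_l-y+\epsilon c_lz$. If $\epsilon R|c_l|\le1$ for all $l$, these functions have the required range, and
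$$\partial_z\Gamma(y,z)=-\epsilon\big(\varphi(y)+\vartheta\big),\qquad|\vartheta|\le\epsilon R\sum_lc_l^2.$$
Take $\epsilon=e^{-K'k}$, with $K'=K'(R)$ large enough that both $\epsilon R|c_l|\le1$ and $|\vartheta|\le\frac12(2R+2)^{-k-1}$. ■

Linking each coordinate to the next multiplies the number of reversals. The construction works inside any polytope.

**Theorem 5.1** *Fix a prime representation of an $n$-dimensional polytope $\mathcal P$, one of its inequalities as the repelling inequality, and a non-empty open set $\mathcal O\subset\mathcal P$. For all large $m$, redundant inequalities can be added, keeping the total at most $m$, so that the repelling path has length $\Omega(\ln^{n-1}m)$ in $\mathcal O$. The implied constant depends on the fixed data.*

**Proof:** Choose affine coordinates in which the repelling slack is an increasing function of $x_1$ alone and
$$[-2,2]^n\subset\mathcal O\subset\mathcal P\subset[-R,R]^n.$$
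This changes lengths by a bounded factor. Let $f_0$ be the barrier of the given representation, and put $\Delta=\max_{[-2,2]^n}f_0-\min f_0$.

Let $W$ be a positive integer. Add $W^n$ copies of $x_1\le2R$. For $1\le j<n$, add $W^{n-j}$ copies of each inequality $\ell_l(x_j,x_{j+1})\ge0$ from Lemma 5.1. All of these are redundant, and
$$F_\mu=f_0+\mu g-W^n\ln(2R-x_1)+\sum_{j=1}^{n-1}W^{n-j}\,\Gamma(x_j,x_{j+1}).$$
Take $W=\lceil e^{K''k}\rceil$, where $K''$ is sufficiently large and independent of $k$. We claim that every point $x$ of the path satisfies, for $j<n$,
$$x_1,\dots,x_j\in[-1,1]\ \text{ and }\ x_j=y_r\quad\Longrightarrow\quad(-1)^rx_{j+1}>1. \tag{11}$$
If this fails, replace $x$ by the interior point $(x_1,\dots,x_j,2(-1)^r,0,\dots,0)$. Terms that involve only $x_1,\dots,x_j$ are unchanged. So the change in $F_\mu$ is at most
$$-W^{n-j}e^{-Kk}+nW^{n-j-1}(k+1)\ln(4R)+\Delta<0,$$
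which contradicts minimality.

A similar comparison with $(-2,0,\dots,0)$ shows that $x_1(0)<-1$. Otherwise that move would gain at least $W^n\ln\frac{2R+2}{2R+1}$ and lose at most $nW^{n-1}(k+1)\ln(4R)+\Delta$. Comparison with $(2,0,\dots,0)$ shows that $x_1(\mu)>1$ for large $\mu$.

Call a closed interval of parameters a *$j$-crossing* if $x_1,\dots,x_j$ stay in $[-1,1]$ on it and $x_j$ takes the values $-1$ and $1$ at its ends, in either order. We have just shown that a 1-crossing exists. During a $j$-crossing, $x_j$ visits $y_0,\dots,y_k$ at a monotone sequence of parameters. If $j<n$, then (11) gives a $(j+1)$-crossing between each two consecutive visits.

There are therefore $k^{n-1}$ non-overlapping $n$-crossings. Each contributes length at least 2 inside $[-1,1]^n$. The number of inequalities is $e^{O(k)}$, so $k$ can be chosen proportional to $\ln m$. ■

Two more lemmas convert redundant inequalities into facets at the cost of one dimension.

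**Lemma 5.2** *Let $n\ge2$ and $\delta\ge0$. Suppose a repelling path of a supporting representation has $L_\delta>A$. Then there are arbitrarily small perturbations of the data that make the representation prime and retain $L_\delta>A$, with the same repelling set.*

**Proof:** Put the origin in the interior and write the inequalities as $a_i^Tx\le1$. Then $\gamma(a_i)=1$, where $\gamma$ is the support function of $\mathcal P$. For $\eta>0$, the body $\{a:\gamma(a)+\eta|a|\le1\}$ is strictly convex. Since $n\geq2$, we can choose distinct points $a_i^\eta$ on its boundary with $a_i^\eta\to a_i$ as $\eta\to0$. None of them lies in the convex hull of the origin and the others, so the system $(a_i^\eta)^Tx\le1$ is prime.

The origin is interior to the convex hull of the $a_i$, so the perturbed polytopes converge to $\mathcal P$. By the implicit function theorem, their paths converge together with their derivatives on compact intervals of $\mu$. Fatou's lemma completes the proof. ■

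**Lemma 5.3** *Let $\delta\geq0$. Suppose an $n$-dimensional polytope of diameter at most one has a representation with $m$ inequalities and a repelling path with $L_\delta>A$. Then some $(n+1)$-dimensional polytope of diameter at most one has a prime representation with $2m+2$ inequalities and a repelling path with $L_{\delta/3}>A/3$. If the first path is repelled by one supporting inequality, the second can be repelled by one inequality.*

**Proof:** Let $d_i=\min_{\mathcal P}s_i$. The system
$$s_i(x)\pm d_iz\ge0\quad(1\le i\le m),\qquad1\pm z\ge0$$
is a supporting representation of $\mathcal P\times[-1,1]$. Let both copies of each inequality in $I$ repel. By symmetry and uniqueness, the new path lies in $z=0$. The new barrier equals $2F_\mu$ there, so the new path is $(x(\mu),0)$, and its points have the same depths as before. If $I=\{i\}$ and $d_i=0$, the two copies coincide, and letting only one repel merely rescales $\mu$.

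The prism has diameter at most $\sqrt5<3$. Apply Lemma 5.2 and scale by $1/3$. ■

We can now state the exact orders.

**Theorem 5.2** *For fixed $n\ge2$ and $0<\delta\le1/(6\sqrt n)$,*
$$\Lambda_{n,\delta}(m)=\Theta(\ln^{n-1}m)\qquad\text{and}\qquad\Lambda^{\rm pr}_{n,\delta}(m)=\Theta(\ln^{n-2}m).$$
*Both lower bounds hold with a single repelling inequality.*

**Proof:** The upper bounds are Theorems 3.1 and 4.1. For the first lower bound, apply Theorem 5.1 to the $\delta$-core of an $n$-cube of diameter one. For the second, apply it to the $3\delta$-core of an $(n-1)$-cube of diameter one, and then use Lemma 5.3. The restriction on $\delta$ makes both cores non-empty. ■

## 6 Complete Paths in Polygons

We now include the part of the path near the boundary. Let $\mathcal P$ be a polygon of diameter at most one, and let there be one repelling inequality. We may assume its slack is not constant.

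Choose orthonormal coordinates $(x,y)$ in which that slack depends only on $y$ and $|x|\le1/2$ on $\mathcal P$. By (1), $g$ strictly decreases along the path, so $y$ is strictly monotone. The path lies on the graph of the function $X(y)$ that minimizes $f$ on each horizontal section. Hence
$$L_0\le1+\int|X'(y)|\,dy.$$
The integral is unaffected by an affine change of $y$, so we let $y$ range over $[0,1]$ on $\mathcal P$.

Inequalities that do not involve $x$ have no effect on $X$. Write each of the others as $x\ge\ell_i(y)$ or $x\le\ell_i(y)$, with $\ell_i$ affine. For $0<y<1$ put
$$v_i=\frac1{X-\ell_i},\qquad V=\sum_iv_i^2.$$
Every section has length at most one, so $V\ge1$. Differentiating the optimality condition $\sum_iv_i=0$ gives
$$X'=\frac1V\sum_iv_i^2\,\ell_i'. \tag{12}$$

**Lemma 6.1** *For every representation,*
$$\int_0^1\frac1V\sum_iv_i^2|\ell_i'|\,dy=O(\sqrt m),\qquad\int_0^1\frac1V\sum_{i:\,|\ell_i(y)|\le1}v_i^2|\ell_i'|\,dy=O(\ln m),$$
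*with absolute constants.*

**Proof:** Divide the inequalities into four classes, according to their direction and to whether $\ell_i'\ge0$. Within a class, let $\ell_{(k)}(y)$ be the value that is $k$-th nearest to $X(y)$, and let $v_{(k)}=1/(X-\ell_{(k)})$. As an order statistic of affine functions that are monotone in the same direction, $\ell_{(k)}$ is piecewise affine and monotone. Apart from finitely many $y$, the sums over the class can be taken in this order.

We have $V\ge kv_{(k)}^2$, $V\ge1$, and $|X|\le1/2$. Therefore
$$\frac{v_{(k)}^2}V\le\min\Big\{\frac1k,\frac1{(X-\ell_{(k)})^2}\Big\}\le\frac4{k+\ell_{(k)}^2}.$$
By monotonicity, the $k$-th term contributes at most $\int_{\mathbb R}4\,d\ell/(k+\ell^2)=4\pi/\sqrt k$ to the first integral, and at most $2/k$ to the second. Sum over $k\le m$. ■

Thus only distant lines can make the length exceed order $\ln m$. For supporting lines, the distant terms in (12) combine into a function with few sign changes.

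**Lemma 6.2** *For a supporting representation, $\int_0^1|X'|\,dy=O(\ln m)$, with an absolute constant.*

**Proof:** For each $i$ there is $\bar y_i\in\{0,1\}$ with $|\ell_i(\bar y_i)|\le1/2$. For an inequality $x\ge\ell_i(y)$, take an endpoint of $[0,1]$ at which $\ell_i$ is largest. Its value there is at most $1/2$ because the inequality is valid, and at least $-1/2$ because the line touches $\mathcal P$. The other direction is symmetric.

Put $\tau_i(y)=\ell_i'\,(y-\bar y_i)$. Then
$$|1/v_i+\tau_i|=|X-\ell_i(\bar y_i)|\le1. \tag{13}$$
Define
$$\omega_i=\frac1{1+\tau_i^2},\qquad N_0=1+\sum_{\bar y_i=0}\omega_i,\qquad N_1=1+\sum_{\bar y_i=1}\omega_i.$$
Every term of $N_0$ is nonincreasing, every term of $N_1$ is nondecreasing, and both sums take values in $[1,m+1]$. By (13), $v_i^2\ge\omega_i/2$, so $N_0+N_1\le4V$.

Divide $[0,1]$ into $O(\ln m)$ closed intervals on each of which $N_0$ and $N_1$ vary by a factor of at most two. Let $J$ be one of them, and put $N=\max_JN_0+\max_JN_1$. Then $V\ge N/8$ on $J$. Call $i$ *remote* if $|\tau_i|\ge2$ throughout $J$.

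If $i$ is not remote, then $\omega_i>1/5$ at the end of $J$ nearest to $\bar y_i$. There are thus at most $5N$ such indices. Each satisfies
$$\int_{J\cap\{|\ell_i|>1\}}\frac{v_i^2|\ell_i'|}V\,dy\le\frac8N\int_{|\ell|>1}\frac{d\ell}{(|\ell|-1/2)^2}=\frac{32}N. \tag{14}$$

If $i$ is remote, then (13) gives $v_i^2=\tau_i^{-2}+O(|\tau_i|^{-3})$, and direct differentiation gives $|\ell_i'|/|\tau_i|^3\le|\omega_i'|$. Hence
$$\sum_{i\text{ remote}}v_i^2\ell_i'=\frac\alpha{y^2}+\frac\beta{(1-y)^2}+O(|N_0'|+|N_1'|), \tag{15}$$
where $\alpha$ and $\beta$ are constant on $J$. Moreover, $\int_J(|N_0'|+|N_1'|)V^{-1}dy\le8$.

By (12), (14), and (15), we can write $X'=\psi+\chi$ on $J$, where
$$\psi=\frac1V\Big(\frac\alpha{y^2}+\frac\beta{(1-y)^2}\Big),\qquad\int_J|\chi|\,dy\le O(1)+\int_J\frac1V\sum_{i:\,|\ell_i|\le1}v_i^2|\ell_i'|\,dy.$$
The function $\psi$ changes sign at most once, and $X$ stays in an interval of length one. Integrating over the at most two intervals of constant sign gives $\int_J|\psi|\le2+\int_J|\chi|$. So $\int_J|X'|\le2+2\int_J|\chi|$. Sum over $J$ and use the second estimate of Lemma 6.1. ■

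**Theorem 6.1** *Consider polygons of diameter at most one, representations with at most $m$ inequalities, and one repelling inequality. The supremum of the complete length $L_0$ is $\Theta(\sqrt m)$. Over prime representations it is $\Theta(\ln m)$.*

**Proof:** The upper bounds follow from (12) and Lemmas 6.1 and 6.2.

For the lower bounds, start with the rectangle $[-1,1]\times[0,1]$, to be scaled by $1/3$ at the end, and let $y\le1$ repel. Given $R\ge1$ and a small $\eta>0$, add $w_j$ copies of
$$R+(-1)^{j+1}x+\eta^{-2j}y\ge0,\qquad j=1,\dots,2k.$$
These inequalities are redundant. Their slacks increase with $y$, so the analytic center has $y>1/2$. As $\mu\to\infty$, the repelling slack tends to its maximum [4], and so $y\to0$. The path therefore meets each of the levels $y=\eta^{2j+1}$, in order.

At the $j$-th level, let $\eta\to0$. The slacks of the first $j$ groups tend to $R\pm x$, and those of the later groups tend to infinity. Hence the $x$-coordinate of the path tends to the unique root $\xi_j\in(-1,1)$ of the decreasing function
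$$\frac1{1+x}-\frac1{1-x}+\frac{W_{\rm odd}}{R+x}-\frac{W_{\rm even}}{R-x}, \tag{16}$$
where $W_{\rm odd}$ and $W_{\rm even}$ are the sums of $w_l$ over odd and even $l\le j$.

First take $R=k$ and all $w_j=k$, for a total of $2k^2+4$ inequalities. If $j$ is even, then $\xi_j=0$. If $j$ is odd, then $W_{\rm odd}=W_{\rm even}+k$ and $W_{\rm even}\le k^2$. For $0<x<1$, the function (16) is then at least
$$\frac1{1+x}-\frac{4x}{1-x^2},$$
which is positive at $x=1/10$. So $\xi_j>1/10$ for odd $j$. For small $\eta$ the length exceeds $(2k-1)/10$, which gives $\Omega(\sqrt m)$.

Next take $R=1$ and $w_j=2^j$, for a total of $2^{2k+1}+2$ inequalities. Each added line passes through a lower corner of the rectangle, so the representation is supporting. Solving (16) gives
$$\xi_j=\frac{2^{-j}-(-1)^j}3.$$
These numbers alternate in sign and have absolute value at least $1/4$. For small $\eta$ the length is $\Omega(k)$, which gives $\Omega(\ln m)$. Lemma 5.2 makes the representation prime. ■

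The repelling inequality in these constructions is supporting, so Lemma 5.3 gives the following consequence.

**Corollary 6.1.1** *There are prime representations, with at most $m$ inequalities, of three-dimensional polytopes of diameter at most one for which a single repelling inequality gives $L_0=\Omega(\sqrt m)$.*

## 7 Avenues for Further Research

The results leave several natural questions.

1. Does Theorem 6.1 hold for arbitrary repelling sets? Its proof uses parallel sections of the polygon, which are available because the level sets of $g$ are lines.

2. What is the worst-case length of a complete repelling path in fixed dimension $n\ge3$? By Lemma 5.3, prime representations in dimension $n+1$ do at least as badly as arbitrary representations in dimension $n$. Theorem 5.2 proves the converse only in the core.

3. Theorem 5.1 makes a path long inside any prescribed polytope, whereas our long prime paths lie in approximate prisms. For $n\geq3$, can polytopes converging to any prescribed convex body attain core length of order $\ln^{n-2}m$ with $m$ facets?

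4. Our constants have not been optimized in $n$ or $\delta$. Sharp dependence on $\delta$ would describe the transition from logarithmic length in the core to polynomial length near the boundary.
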